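# How much can an RNN gain over finite memory in a POMDP?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a Partially Observable Markov Decision Process (POMDP) can summarize its history with a sliding block, a finite-state controller (FSC) or a recurrent neural network (RNN). Ouyang gave a POMDP in which an RNN is optimal, while sliding blocks lose an exponentially small amount. We show that the loss can vanish arbitrarily slowly, even for randomized FSCs. Let $\varepsilon_N$ decrease to zero and satisfy a doubling condition. We construct a POMDP of fixed size in which a ReLU RNN of fixed size is exactly optimal and the best $N$-state controller loses $\Theta(\varepsilon_N)$. We also give one rational POMDP, solved exactly by an RNN with integer weights, in which the loss decays more slowly than every computable rate. Finally, we give a discounted POMDP with 25 states in which no RNN is optimal, even with real weights and exact arithmetic.

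## 1 Introduction

Optimal decisions under partial observation may depend on the entire history, so the form of an agent's memory limits its return. Ouyang [1, Theorem 4.16] compared two such forms in an undiscounted POMDP that pays one reward at the end of the episode. There an RNN is optimal, and a sliding-block controller (SBC) of length $m$ loses at least $2q^{m+1}/(1+q)$ for a constant $q<1$.

The task in that example is to remember a parity, so a two-state FSC is optimal as well. This leaves two questions. How far can an optimal RNN be ahead of all finite-state controllers? And is some RNN always optimal?

We answer the first question under the same reward criterion. The loss of the best $N$-state controller must tend to zero (Proposition 3.1), but it can do so arbitrarily slowly. Indeed, $N^{-a}$, $1/\log N$, $1/\log\log N$ and all other doubling rates occur exactly, up to constant factors (Theorem 4.1). Even rational data admit no computable rate (Theorem 4.9). The answer to the second question is no (Theorem 4.10).

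## 2 Related works

**Finite memory for POMDPs:** Optimal policies need not be finite-state [3], and sliding windows are nearly optimal under filter stability [4]. Kutay et al. [5] prove information-theoretic lower bounds for FSCs in discounted problems, where the loss always decays at least polynomially in $N$. Closest to our question, Chatterjee et al. [2] show that finite memory is nearly optimal without discounting. The undecidability results of Madani et al. [6] imply that the memory needed cannot be computed from the description of the POMDP. That statement concerns varying POMDPs. Ours give matching bounds for all $N$ within one POMDP, whose optimum is attained by an RNN.

**Probabilistic automata:** Checking a computation through rare events, and repeating the check until one occurs, is due to Freivalds [7] and Condon and Lipton [8]. Rote [9] gives an exposition. Storing an infinite sequence in a real parameter of an automaton goes back to Rabin [10]. To these ideas we add a reward that ties the computation to an observed random level, a pumping argument for randomized controllers, and certificates of prescribed lengths. Section 4.3 uses Turakainen's embedding of linear systems in stochastic ones [11].

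**Expressive power of RNNs:** Our network adapts the simulations of Siegelmann and Sontag [12]. Zhao et al. [13] show that linear recurrences reproduce the filter when transitions are deterministic. Index lookup is known to be hard for finite-precision recurrent models [14], and VC arguments give related bounds for real-valued transformers [15]. In Section 4.3, a fixed finite POMDP forces lookup in tables of unbounded size.

## 3 POMDPs, Finite-State Controllers and RNNs

A POMDP has finite sets $\mathcal X,\mathcal U,\mathcal Y$ of states, controls and observations, and a fixed initial state $x_0$. It is a *terminal-reward* POMDP if it has an absorbing final state and pays a reward, in $[-1,1]$, only on entering that state. The return is then the expected undiscounted reward, and an endless run earns zero. We write $V^*$ for the supremum of the return over all policies.

An **FSC** with $N$ states has a possibly random initial memory $z_0$ and acts by
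$$u_t\sim\pi(\cdot\mid z_t,y_t),\qquad z_{t+1}\sim\psi(\cdot\mid z_t,y_t,u_t).$$
As in Ouyang's example, the controller has no external clock. Let $\Delta(N)$ be $V^*$ minus the supremum of the returns of these controllers. An SBC of length $m$ is an FSC with at most $(|\mathcal Y||\mathcal U|+1)^m$ states.

A **ReLU RNN** updates $h_t=F(h_{t-1},y_t)$, where $y_t$ is one-hot and $F$ is a fixed composition of affine maps and $[x]_+=\max(x,0)$. It plays the control indexed by the largest coordinate of an affine function of $h_t$.

**Proposition 3.1.** *In every terminal-reward POMDP, $\Delta(N)\to0$.*

*Proof.* The main theorem of [2] says that, for every $\varepsilon>0$, every finite POMDP has a finite-memory $\varepsilon$-optimal strategy for the expected limit inferior of the average reward. Replace the final state by one absorbing state for each terminal reward $r$, paying $(1+r)/2$ per step. Let all other states pay $1/2$. A policy with return $V$ now has expected average reward $(1+V)/2$, so that theorem applies. □

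## 4 Theoretical results

### 4.1 A fixed-size POMDP for every rate

**Theorem 4.1.** *Let $(\varepsilon_N)_{N\ge1}$ be positive and nonincreasing, with $\varepsilon_N\to0$ and $\inf_N\varepsilon_{2N}/\varepsilon_N>0$. There is a terminal-reward POMDP with 1313 states, 10 controls and 3 observations such that:*

1. *A ReLU RNN is optimal and ends the episode almost surely. Apart from one bias, it is the same network for all sequences.*
2. *There are $c,C>0$ with $c\,\varepsilon_N\le\Delta(N)\le C\varepsilon_N$ for every $N\geq1$.*

**Corollary 4.2.** *For every positive sequence $\delta_N\to0$, there is a POMDP as in item 1 in which $\Delta(N)\ge\delta_N$ for all large $N$, and every SBC of length $m$ loses at least $\delta_m$ for all large $m$.*

By Proposition 3.1, the assumption $\delta_N\to0$ cannot be removed from the bound on $\Delta$.

In our POMDP, the agent observes a random level $k$ and must repeatedly write a word $w_k$. A controller with little memory cannot write $w_k$ without sometimes writing a shorter, incorrect word. Shorter words are much more likely to be judged, so such a controller gains nothing from level $k$.

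**Definition 4.3** (Programs and certificates)**.** A *program* is a finite directed multigraph with edge set $E$, a start vertex and an end vertex. Some edges are *marked*. Each edge $e$ carries a real affine form $L_e(m,n)=a_em+b_en+c_e$.

A *transcript* is a word over $\Sigma=E\cup\{\mathsf a,\mathsf b\}$ of the form
$$w=e_1\,\mathsf a^{m_1}\mathsf b^{n_1}\cdots e_J\,\mathsf a^{m_J}\mathsf b^{n_J},\qquad J\ge1,\quad m_j,n_j\ge0,$$
where $e_1\cdots e_J$ is a walk from start to end. Its *level* $\ell(w)$ is the number of marked steps. With $n_0=1$ and $\chi(x)=(2^x+2^{-x})/2$, put
$$H(w)=\prod_{j=1}^J\chi(m_j-n_{j-1})\,\chi\big(L_{e_j}(m_j,n_j)\big).$$
The arguments of $\chi$ are the *defects* of $w$. A *certificate* is a transcript with $H\le9/8$. The program is *rigid* if every other transcript has $H\ge5/4$ and each level $k\ge1$ has at most one certificate, denoted $w_k$.

We will use that $\chi\ge1$, that $\chi(x)\ge5/4$ for $|x|\ge1$, and that $\chi(x)<9/8$ for $|x|\le2/3$.

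A *tester* is a finite automaton with substochastic transitions, one start state and a set of accepting states.

**Lemma 4.4** (Testers)**.** *For every program and $q\in(0,1/2]$, there are $\rho\in(0,1/4]$ and three testers, with $24|E|+1$ states each, that accept only transcripts. They accept a transcript $w$ with probabilities*
$$A_1(w)=\rho^{|w|}q^{\ell(w)}H(w),\qquad A_2(w)=\rho^{|w|},\qquad A_3(w)=\rho^{|w|}q^{-\ell(w)}H(w).$$
*If $q$ is rational and the forms have integer coefficients, all probabilities can be taken rational.*

*Proof.* We first allow arbitrary nonnegative weights. Besides the start state, take the states $(e,\sigma,\tau,\sigma',f)$ with $\sigma,\tau\in\{\pm1\}$, $\sigma'\in\{\pm1,0\}$ and $f\in\{\mathsf a,\mathsf b\}$. The transitions are:

- From the start state, a letter $e$ leaving the start vertex leads to each $(e,\sigma,\tau,\sigma',\mathsf a)$ with weight $2^{\tau c_e-\sigma}/4$.
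- From $(e,\sigma,\tau,\sigma',f)$ with $\sigma'\ne0$, a letter $e'$ leaving the head of $e$ leads to each $(e',\sigma',\tau',\sigma'',\mathsf a)$ with weight $2^{\tau'c_{e'}}/4$.
- In $(e,\sigma,\tau,\sigma',f)$, the letter $\mathsf a$ is allowed only if $f=\mathsf a$. It keeps the state and has weight $2^{\sigma+\tau a_e}$. The letter $\mathsf b$ sets $f=\mathsf b$ and has weight $2^{\tau b_e-\sigma'}$.

A state accepts if $\sigma'=0$ and $e$ enters the end vertex. Only transcripts have accepting paths. These paths correspond to the sign vectors $\sigma,\tau\in\{\pm1\}^J$, and their total weight is
$$4^{-J}\sum_{\sigma,\tau}2^{\sum_j[\sigma_j(m_j-n_{j-1})+\tau_jL_{e_j}(m_j,n_j)]}=H(w).$$

For testers 1 and 3, multiply the weights of marked letters by $q$ and $q^{-1}$, respectively. For tester 2, give edge letters weight $1/4$ and the other letters weight $1$. Finally, multiply every weight by a rational $\rho\le1/4$ small enough to make all transitions substochastic. □

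**Definition 4.5** (The POMDP)**.** Fix a rigid program and $q\in(0,1/2]$. The controls are $\Sigma\cup\{\mathsf{wait},\mathsf{submit}\}$.

*First phase (observation 0).* Controls have no effect. From $x_0$, the system enters one of three states $i\in\{1,2,3\}$ with probability $\kappa q^i/(1-q^i)$, where $\kappa$ normalizes. At each step it stays there with probability $q^i$, and otherwise starts the second phase. The hidden *class* $i$ is kept until the episode ends. If $k\geq1$ steps are spent in state $i$, the agent sees $k+1$ zeros, and
$$\mathbb P(i,k)=\kappa q^{ik}.$$

*Second phase (observation 1).* This phase consists of rounds. Each round starts a hidden tester $j\in\{1,2,3\}$, drawn with probabilities $(8,19,8)/35$. Letters are fed to the tester, with missing probability sent to a rejecting sink. The control $\mathsf{wait}$ changes nothing. The control $\mathsf{submit}$ starts a new round unless the tester is in an accepting state.

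*End (observation 2).* Submitting in an accepting state ends the episode. The reward is $+1$ if $i=j=2$, is $-1$ if $i=j\ne2$, and is $0$ otherwise.

There are $5+3\big(3(24|E|+1)+1\big)=216|E|+17$ states.

Submitting $w$ ends the episode with probability
$$Z(w)=\frac{8A_1(w)+19A_2(w)+8A_3(w)}{35},$$
whatever the class. Let $G_k(w)$ be the expected reward of such a round, summed over the classes with weights $\mathbb P(i,k)$. It vanishes unless $w$ is a transcript, in which case
$$G_k(w)=\frac{\kappa q^{2k}\rho^{|w|}}{35}\Big[19-8H(w)\big(q^{\ell(w)-k}+q^{k-\ell(w)}\big)\Big].\tag{1}$$
The bracket lies in $[1,3]$ if $w=w_k$. For every other transcript it is at most $-1$, because either $H(w)\ge5/4$ or $q^{\ell(w)-k}+q^{k-\ell(w)}\ge5/2$.

Put $v_k=G_k(w_k)/Z(w_k)$ if $w_k$ exists, and $v_k=0$ otherwise. In the first case, $8q^{-k}\le19+8H(w_k)(q^k+q^{-k})\le37q^{-k}$, so
$$\kappa q^{3k}/37\le v_k\le3\kappa q^{3k}/8.\tag{2}$$

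**Lemma 4.6** (Optimal return)**.** *Level $k$ contributes at most $v_k$ to the return of any policy. Equality holds if the policy submits $w_k$ again and again, or never submits when $w_k$ does not exist. Hence $V^*=\sum_kv_k$.*

*Proof.* Run the policy on the observations $0^{k+1}111\cdots$. Let $w^{(1)},w^{(2)},\dots$ be the finite or infinite sequence of words it submits. This run is independent of the class and of the testers' randomness, and it agrees with the actual run until the episode ends.

Given these words, round $l$ is reached with probability $S_l=\prod_{l'<l}(1-Z(w^{(l')}))$ in every class. The contribution of level $k$ is therefore
$$\mathbb E\sum_l S_l\,G_k(w^{(l)}).\tag{3}$$
We have $\sum_lS_lZ(w^{(l)})\le1$ and $|G_k|\le Z$, so (3) converges absolutely. By (1), $G_k\le v_kZ$ on all words, which gives the bound. Repeating $w_k$ ends the episode almost surely and gives equality. Never submitting gives zero. □

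**Lemma 4.7** (An optimal RNN)**.** *Suppose that a Turing machine with oracle $d_1d_2\cdots\in\{0,1\}^{\mathbb N}$, on input $k\ge1$, outputs $w_k$ if it exists and otherwise runs forever. Then a ReLU RNN is optimal. It depends on the oracle only through one bias. If no oracle is used, its weights are integers.*

*Proof.* Consider a machine with finite control, finitely many nonnegative counters, and a head on the oracle that can stay, advance or rewind. Counter machines simulate Turing machines [16], so such a machine can act as follows. It counts the zeros of the first phase and then computes $w_k$. It then plays the letters of $w_k$ followed by $\mathsf{submit}$, cyclically. At every intermediate step it plays $\mathsf{wait}$. By Lemma 4.6, this policy is optimal.

It remains to implement one step. The hidden vector stores the one-hot control state, the counters, and $t=\sum_{i\ge1}d_{j+i}4^{-i}$, where the head is at position $j+1$. The zero flag of a counter $c$ is $[1-c]_+$. We have $t\le1/12$ if the scanned digit is 0 and $t\ge1/4$ if it is 1, so this digit equals
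$$d=[6t-\tfrac12]_+-[6t-\tfrac32]_+.$$

The conjunction of bits $b_1,\dots,b_r$ is $[b_1+\dots+b_r-r+1]_+$. One layer thus computes an indicator for each combination of control state, observation, flags and digit. The next control state and the counter increments are integer linear functions of these indicators. So are the indicators $s_0,s_1,s_2$ of staying, advancing and rewinding. With $t_0=\sum_{i\geq1}d_i4^{-i}$, set
$$t\leftarrow[t+s_0-1]_++[4t-d+s_1-1]_++[t_0+s_2-1]_+.$$
The network starts with $t=0$ and rewinds in its first step. The control to play is read from the control state. Without an oracle, omit $t$. □

**Lemma 4.8** (Return of an FSC)**.** *If $w_k$ has a block $\mathsf a^n$ with $n\ge2N$, then level $k$ contributes at most zero to the return of every $N$-state FSC. In particular, $\Delta(N)\ge v_k$.*

*Proof.* We first show that every substochastic $N\times N$ matrix $Q$ satisfies, entrywise,
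$$Q^n\le2^n\sum_{i=0}^{N-1}Q^i.\tag{4}$$
Given a path $z_0,\dots,z_n$, let $t_0$ be the time of its last visit to $z_0$. While $t_{l-1}<n$, let $t_l$ be the time of its last visit to $z_{t_{l-1}+1}$. This ends with some $t_i=n$. The states $\zeta_l=z_{t_l}$ are distinct, so $i<N$. The paths with given times and states have total weight at most
$$Q^{t_0}(\zeta_0,\zeta_0)\prod_{l=1}^iQ(\zeta_{l-1},\zeta_l)\,Q^{t_l-t_{l-1}-1}(\zeta_l,\zeta_l)\le\prod_{l=1}^iQ(\zeta_{l-1},\zeta_l).$$
There are at most $2^n$ choices of times. Summing over the intermediate states proves (4).

For the FSC, put $P_u(z,z')=\pi(u\mid z,1)\psi(z'\mid z,1,u)$, and $Q_u=\sum_{i\ge0}P_{\mathsf{wait}}^iP_u$ for $u\ne\mathsf{wait}$. Then $Q_u(z,z')$ is the probability that the next control other than $\mathsf{wait}$ is $u$ and leaves the memory in $z'$. So $Q_u$ is substochastic. A round begun in memory $z$ submits $w=u_1\cdots u_r$ with probability
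$$p_z(w)=\big(Q_{u_1}\cdots Q_{u_r}Q_{\mathsf{submit}}\mathbf 1\big)(z).$$

For $0\le i<N$, let $w_{k,i}$ be $w_k$ with the given block replaced by $\mathsf a^i$. These are distinct transcripts, all different from $w_k$. By (4),
$$p_z(w_k)\le2^n\sum_{i<N}p_z(w_{k,i}).$$
Using (1) and dropping the other nonpositive terms,
$$\sum_wp_z(w)G_k(w)\le\frac{\kappa q^{2k}\rho^{|w_k|}}{35}\sum_{i<N}p_z(w_{k,i})\big(3\cdot2^n-\rho^{\,i-n}\big)\le0,$$
since $\rho^{\,i-n}\ge4^{n-N+1}\ge4\cdot2^n$.

In (3), $S_l$ is determined by the earlier rounds. Conditioning on those rounds and on the memory at the start of round $l$ shows that every term has nonpositive expectation. Lemma 4.6 bounds the other levels. □

*Proof of Theorem 4.1.* **Parameters.** Choose $q\le1/2$ such that $\varepsilon_{4N}\ge q^3\varepsilon_N$ for all $N$. Define
$$K(n)=\left\lfloor\frac{\log(\varepsilon_{4^n}/\varepsilon_1)}{\log q^3}\right\rfloor\quad(n\ge0),\qquad K(n)=0\quad(n<0).$$
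Then $d_n=K(n)-K(n-1)\in\{0,1\}$ and $K(n)\to\infty$. Moreover,
$$\varepsilon_N=\Theta\big(q^{3K(n)}\big)\qquad\text{for }4^n\le N<4^{n+1}.\tag{5}$$
Let $J_1<J_2<\cdots$ be the positions of the ones in $d$, and let $\theta=1+\sum_{n\ge1}d_n4^{-n}$.

**The program.** Take the start vertex $A$, the end vertex $D$, and these six edges.

| Edge | From, to | Form | Marked |
|---|---|---|---|
| 1 | $A\to A$ | $n-4m$ | no |
| 2 | $A\to A$ | $n-4m-1$ | yes |
| 3 | $A\to B$ | $n-4m-1$ | yes |
| 4 | $B\to C$ | $2(m-\theta n)$ | no |
| 5 | $C\to C$ | $m-4n$ | no |
| 6 | $C\to D$ | $m+2n-1$ | no |

Consider a transcript with $H<5/4$. All its defects have absolute value below 1. All are integers except the value of $L_4$, so those vanish.

Suppose there are $J$ steps before edge 4 and $I$ uses of edge 5. Let $d'_i$ indicate whether step $i$ is marked, so that $d'_J=1$. Edge 6 forces its own exponents to be $(1,0)$. The exponents at edge 4 therefore satisfy
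$$m=4^J+\sum_{i=1}^Jd'_i4^{J-i},\qquad n=4^I,\qquad |m-\theta4^I|<\tfrac12.$$
Now $\theta4^I$ exceeds the integer $4^I+\sum_{i\le I}d_i4^{I-i}$ by at most $1/3$, so $m$ equals that integer. Uniqueness of base-4 expansions gives $I=J$ and $d'_i=d_i$. If the level is $k$, then $J=J_k$ and the transcript is determined.

Conversely, for each $k\geq1$ this transcript has only one nonzero defect, of absolute value at most $2/3$. It is thus a certificate, and the program is rigid.

The POMDP has $216\cdot6+17=1313$ states and 10 controls. One fixed algorithm computes $w_k$ from $k$ and $d$, so Lemma 4.7 proves item 1.

**Lower bound.** Let $4^n\le N<4^{n+1}$ and $k=K(n+1)+1\le K(n)+2$. Then $J_k\ge n+2$, so the block of $\mathsf a$'s at edge 4 of $w_k$ has length at least $4^{n+2}\ge2N$. Lemma 4.8 and (2) give
$$\Delta(N)\ge\kappa q^{3K(n)+6}/37.$$

**Upper bound.** Write $J=J_k$. The exponents in $w_k$ rise through values at most $\frac43 4^j$ and then fall through the values $4^j$, for $0\le j\le J$. Each value occurs at most twice on each side, and there are $2J+2$ edge letters. Hence
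$$|w_k|+1\le\left(\tfrac{32}9+\tfrac83\right)4^J+2J+3\le8\cdot4^J.$$
For $K\ge1$, an FSC can count zeros up to $K+2$, cycle through $w_k\,\mathsf{submit}$ if $k\le K$, and wait otherwise. It needs at most
$$K+3+8\sum_{k\le K}4^{J_k}\le4^{J_K+2}$$
states. For $K=0$, one state suffices.

Take $K=K(n-2)\ge K(n)-2$. The controller has at most $4^n\le N$ states and loses $\sum_{k>K}v_k=O(q^{3K(n)})$. Together with (5), this proves item 2. □

*Proof of Corollary 4.2.* Put
$$\delta'_N=\sup\{\delta_m:31^m\ge N\},\qquad \varepsilon_N=\sup_{M\ge1}\sqrt{\delta'_M}\,\min(1,M/N).$$
Both sequences are positive, nonincreasing and tend to zero. Also $\varepsilon_{2N}\ge\varepsilon_N/2$. Theorem 4.1 gives $\Delta(N)\ge c\sqrt{\delta'_N}\ge\delta'_N\ge\delta_N$ for large $N$. An SBC of length $m$ has at most $31^m$ states, and $\delta'_{31^m}\ge\delta_m$. □

### 4.2 A rational POMDP with no computable rate

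Real parameters are needed to realize uncountably many rates. Very slow convergence does not depend on them.

**Theorem 4.9.** *There is one terminal-reward POMDP, with rational probabilities and rewards in $\{-1,0,1\}$, such that:*

1. *A ReLU RNN with integer weights is optimal.*
2. *For every computable nonincreasing sequence of positive rationals $\delta_N\to0$, we have $\Delta(N)\ge\delta_N$ for all large $N$.*

*Proof.* Take a deterministic counter machine that acts as follows on input $k=2^e(2j+1)$. It simulates the $e$-th Turing machine on $k$. If that machine outputs $g$, it loads $g$ into a counter, empties all counters and halts.

Following Minsky [16], encode the counters by $\prod_ip_i^{c_i}$, with distinct primes $p_i$ and with the prime 2 for the input counter. Build a program with one vertex per instruction and these edges:

- A separate start vertex has a marked loop with form $n-2m$, and an edge with form $n-m$ to the first instruction. No other edge is marked.
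- An increment of the counter with prime $p$ has the form $n-pm$.
- A successful test and decrement has the form $m-pn$.
- The zero branch of that test consists, for each $1\le s<p$, of two consecutive edges through a new vertex, with forms $m-pn-s$ and $n-pm-s$.
- The halting instruction leads to the end vertex with form $m+2n-1$.

All defects are integers. A transcript of level $k$ has only zero defects exactly when it records a halting run on input $k$. So the program is rigid. Take $q=1/2$. Lemma 4.4 gives rationality, and Lemma 4.7 gives item 1.

Given $\delta$, the function $g(k)=2\min\{M:\delta_M\le16^{-k}\}$ is total and computable. Let $e$ be an index for it. The numbers $k=2^e(2j+1)$ form a progression with difference $D=2^{e+1}$. For each of them, $w_k$ exists and has a block of at least $g(k)$ letters $\mathsf a$.

Let $k$ be the least member of this progression with $16^{-k}<\delta_N$. Then $g(k)>2N$. As $N\to\infty$ we have $k\to\infty$, so minimality gives $16^{-(k-D)}\ge\delta_N$ for large $N$. By Lemma 4.8 and (2),
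$$\Delta(N)\ge\frac{\kappa}{37}8^{-k}\ge\frac{\kappa}{37}\,2^k16^{-D}\delta_N\ge\delta_N$$
for large $N$. □

### 4.3 A discounted POMDP with no optimal RNN

A *recurrent controller of size $W$* has $h_t=F(h_{t-1},y_t)\in\mathbb R^W$ and $u_t=G(h_t)$. Each step uses at most $W$ fixed real constants and at most $W$ exact operations among $+,-,\times,/,\exp$ and comparisons. This includes ReLU and tanh RNNs, LSTMs and GRUs.

**Theorem 4.10.** *There is a POMDP with 25 states, 6 controls and rational data with the following property. For every discount $\gamma\in(0,1)$, there is $C_\gamma$ such that every recurrent controller of size $W\ge2$ loses at least $\exp(-C_\gamma W^4\log^2W)$.*

**Definition 4.11** (The POMDP)**.** Controls are pairs $(\sigma,j)\in\{\pm1\}\times\{1,2,3\}$. Starting at time 1, observations are drawn independently and uniformly from $\{\oplus,\ominus,0,1,?\}$ until the first $?$. All later observations are $!$.

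We first describe an auxiliary vector $v=(s,k,1)$, starting at $v_1=(3/2,1,1)$.

| Observation | New $(s,k)$ | Reward |
|---|---|---|
| $\oplus$ or $\ominus$ | $(\pm1+s/3,\ k)$ | $0$ |
| $b\in\{0,1\}$ | $(s,\ 2k+b)$ | $0$ |
| $?$ | $(\sigma s,\ k)$ | $0$ |
| $!$ | $(3(s-\sigma),\ k-1)$ | $\sigma s+r_j$, with $(r_1,r_2,r_3)=(2k,-2k,s)$ |

Each update is a linear map $M_{y,u}$ of $v$, and each reward is a linear form $R_{y,u}(v)$. Choose a rational tetrahedron $\mathcal T\subset\mathbb R^3$ with $0$ and $v_1$ in its interior. Choose a rational $\lambda\in(0,1/25]$ such that $\lambda M_{y,u}\mathcal T\subseteq\mathcal T$ for all $y,u$.

The states are $x_0$ and the 24 pairs $(y,\xi)$, where $\xi$ is a hidden vertex of $\mathcal T$. The state $x_0$ has its own observation and pays nothing. Using barycentric coordinates, draw $\xi_1$ with mean $v_1$, and $\xi_{t+1}$ with mean $\lambda M_{y_t,u_t}\xi_t$. The reward at time $t$ is $R_{y_t,u_t}(\xi_t)$.

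The observations do not depend on the vertices. Given all observations and controls, $\xi_t$ thus has mean $\lambda^{t-1}v_t$. With $\mu=\gamma\lambda\le1/25$, the return is
$$\lambda^{-1}\,\mathbb E\sum_{t\ge1}\mu^tR_{y_t,u_t}(v_t).$$
When $?$ appears, $s=\sum_{i\ge0}\beta_i3^{-i}$. Here $\beta_0,\beta_1,\ldots\in\{\pm1\}$ are the observed signs, latest first, padded with $+1$.

**Lemma 4.12** (The optimal answer)**.** *If $?$ appears at time $t$, playing $\sigma\ne\beta_k$ at that time loses at least $\mu^{t+1+k}/2$ in conditional expected return.*

*Proof.* Let $U(s,k)$ be the optimal $\mu$-discounted auxiliary reward from the first $!$ onwards. The component $j$ does not affect the dynamics, so the best $r_j$ at step $i$ is $\max(2|k-i|,s_i)$.

Playing the signs $\beta_0,\beta_1,\dots$ gives $s_i=\sum_{l\ge0}\beta_{i+l}3^{-l}$ and $\beta_is_i=|s_i|\in[1/2,3/2]$. Any other sign sequence loses at least 1 at its first deviation. After $l$ further steps, its value of $s$ differs by at most $3(3^l-1)$. Its later gain, discounted to the time of deviation, is at most
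$$\sum_{l\ge1}6(3\mu)^l\le\frac{18}{22}<1.$$
Hence
$$U(s,k)=\sum_{i\ge0}\mu^i\big(|s_i|+\max(2|k-i|,s_i)\big).$$

Replacing $s$ by $-s$ negates every $s_i$. Since $|s_i|<2$, only the term $i=k$ changes, and $U(s,k)-U(-s,k)=\mu^ks_k$. This has sign $\beta_k$ and absolute value at least $\mu^k/2$. Multiplying by $\lambda^{-1}\mu^{t+1}$ proves the claim. □

*Proof of Theorem 4.10.* We use the Karpinski–Macintyre bound [17] in the form of [18, Theorem 8.14]. If a class of binary functions with $d$ real parameters can be evaluated with $r$ arithmetic operations, exponentials and comparisons, then its VC dimension is $O(d^2r^2)$.

Start the controller in an arbitrary hidden vector, show it $T$ bits followed by $?$, and record the sign it plays. Regard the hidden vector and the constants as parameters. Then $d=O(W)$ and $r=O(WT)$, so these functions on $\{0,1\}^T$ have VC dimension $O(W^4T^2)$. Choose $T$ such that $2^T$ exceeds this bound and $2^T=O(W^4\log^2W)$. Some labeling of $\{0,1\}^T$ is then produced by no hidden vector.

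Now consider histories consisting of $2^{T+1}$ signs, then $T$ bits, then $?$. The bit strings correspond bijectively to the integers $k\in[2^T,2^{T+1})$. The signs set the corresponding $\beta_k$ arbitrarily. Choose them to match the missing labeling. The controller then answers wrongly on at least one such history.

That history has length $t=2^{T+1}+T+1$ and probability $5^{-t}$. By Lemma 4.12, the loss is at least $5^{-t}\mu^{2t+1}/2$, which gives the stated bound. □

## 5 Conclusion

In terminal-reward POMDPs of fixed size, an exactly optimal RNN can stay ahead of all randomized finite-state controllers by a margin that vanishes as slowly as one likes. The margin must vanish, so this is the strongest possible separation in terms of rate. RNN optimality itself does not extend to all POMDPs.

These results concern representation and say nothing about training. The optimal networks need unbounded range or precision, since a network with finitely many hidden values is an FSC. We have not tried to minimize the number of POMDP states, and the smallest number that permits arbitrarily slow rates remains to be determined.
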